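# On Well-Posed Feasibility of the Real Structured Controllability/Stabilizability Radius: Complexity and Radon–Hurwitz Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real structured controllability and stabilizability radii (RSCR and RSSZR) of an affinely parameterized system are finite exactly when some real parameter value destroys the corresponding property. Zhang, Xia and Zhan proved that deciding this feasibility question is NP-hard. This paper determines how much of the hardness remains for *well-posed* data, whose answer is unchanged by small errors in all coefficient matrices. First, we prove that the well-posed problems are NP-hard when the number of inputs may grow. Second, for $n$ states, $m$ inputs and rational data of length $L$, we solve them in time $(2n)^{O(m+\log n)}L^{O(1)}$, whatever the number of parameters. Under the exponential time hypothesis, neither term of the exponent can be replaced by one of smaller order. The resulting $n^{\Omega(\log n)}$ lower bound for one input holds even for data whose answer survives errors of size $n^{-O(1)}$. The algorithm rests on a topological threshold. For one input and $p$ parameters, the RSCR is finite for almost all data if and only if $p\ge\rho(\lceil n/2\rceil)$, where $\rho$ is the Radon–Hurwitz function. The RSSZR needs exactly one more parameter.

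## 1. Introduction

The distance from a linear system to the uncontrollable ones is a standard measure of robustness [2]. Formulas and algorithms are available when every entry may be perturbed, over the complex [3] or the real numbers [4]. In applications the perturbation often acts through physical parameters, which leads to the model

$$\dot\xi=A(\theta)\xi+B(\theta)u,\qquad A(\theta)=A_0+\sum_{i=1}^p\theta_iA_i,\quad B(\theta)=B_0+\sum_{i=1}^p\theta_iB_i. \tag{1}$$

The real structured controllability radius (RSCR) is the least norm of a vector $\theta\in\mathbb R^p$ for which (1) is uncontrollable. The stabilizability radius (RSSZR) is defined likewise. Local methods for structured radii are given in [1, 5].

Such a $\theta$ need not exist. Zhang, Xia and Zhan [1] proved that deciding its existence, which they call feasibility, is NP-hard. Related hardness results are known for the vanishing of the real structured singular value [6] and for the singularity of matrices with variable entries [7]. These results concern exact data. In the reduction of [1], every infeasible instance becomes feasible after an arbitrarily small change of the matrices $A_i,B_i$ (Remark 1). The reduction therefore leaves open the cost of getting the answer right whenever it is insensitive to such changes. This is the natural requirement when the matrices are measured or rounded. In line with Renegar's terminology [8], we call such data *well posed*.

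We show that the hardness result of [1] extends to well-posed data when there are many inputs. With $O(\log n)$ inputs it does not, unless all of NP is solvable in quasi-polynomial time. The reason is that well-posed infeasible data have only $O(m+\log n)$ parameters, where $n$ and $m$ are the numbers of states and inputs.

Genericity of controllability in parameterized families was studied by Medveď [9]. Eremenko and Gabrielov [10] found open sets of unsolvable instances of real pole placement. The work closest to ours concerns linear spaces of real square matrices. Adams, Lax and Phillips [12] used Adams' theorem [11] to determine the largest such space whose nonzero members are invertible, and Friedland, Robbin and Sylvester [13] treated simple eigenvalues. Bei et al. [14] observed that the first of these bounds gives an $n^{O(\log n)}$ algorithm for deciding whether a real matrix space contains a nonzero singular matrix. Our algorithm follows their idea. Most of our work goes into the matching lower bounds.

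The contributions are as follows.

- Both feasibility problems are NP-hard on well-posed data when the number of inputs may grow (Theorem 1).
- On well-posed data of length $L$, both are solvable in time $(2n)^{O(m+\log n)}L^{O(1)}$ (Theorem 4). Under the exponential time hypothesis (ETH), both terms of the exponent are necessary for deterministic algorithms (Corollary 1). The same construction shows that the exponent in [14] has optimal order under ETH (Corollary 2).
- The number of parameters at which feasibility becomes generic is determined exactly for one input, and bounded for any number of inputs (Theorem 3).

Section 2 formulates the problems. Section 3 proves the lower bounds, and Section 4 gives the threshold and the algorithm. Section 5 contains examples, and Section 6 concludes.

## 2. Problem formulations

### 2.1. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_{\min}$ the smallest singular value. We write $e_i$ for coordinate vectors, $\mathbf 1$ for the all-ones vector and $\mathbf j$ for the imaginary unit. The coefficient of $z^i$ in a polynomial $y$ is $y_i$. Logarithms are to base 2. The Radon–Hurwitz function is defined by $\rho(2^{4a+b}c)=8a+2^b$ for odd $c$ and $0\le b\le3$.

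### 2.2. Problem formulations

The *data* of (1) are the matrices $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m}$, $0\le i\le p$, where $n,m,p\ge1$. In complexity statements they are rational, with total bit length $L$.

A number $z\in\mathbb C$ is an uncontrollable mode of $(A,B)$ if $\operatorname{rank}[A-zI,B]<n$. The pair is controllable if it has no such mode, and stabilizable if it has none with $\operatorname{Re}z\ge0$. The RSCR (RSSZR) problem is *feasible* if (1) is uncontrollable (unstabilizable) for some $\theta\in\mathbb R^p$. Feasibility does not depend on the norm, and feasibility of the RSSZR implies that of the RSCR.

**Definition 1.** Either problem is *robustly feasible* (*robustly infeasible*) if it is feasible (infeasible) for all data in a neighborhood of the given data. In these two cases the data are *well posed* for that problem.

For $x=(x_0,\dots,x_p)\in\mathbb R^{p+1}$, put

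$$\mathcal A(x)=\sum_{i=0}^px_iA_i,\qquad \mathcal B(x)=\sum_{i=0}^px_iB_i.$$

These two linear maps determine the data, and $x=(1,\theta)$ recovers (1).

**Lemma 1.** *The RSCR problem is robustly infeasible if and only if $(\mathcal A(x),\mathcal B(x))$ is controllable for all $x\neq0$. The RSSZR problem is robustly infeasible if and only if this pair is stabilizable for all $x\ne0$ with $x_0\ge0$.*

**Proof.** Both properties are open and invariant under positive scaling. Sufficiency thus follows from the compactness of $\{x:\|x\|=1,\ x_0\ge0\}$.

Conversely, let the condition fail at a unit vector $x$. We may assume $x_0\ge0$, since controllability is invariant under a change of sign. If $x_0>0$, the problem is feasible. If $x_0=0$, take $\varepsilon>0$ and replace $(A_i,B_i)$ by $(A_i,B_i)-\varepsilon x_i(A_0,B_0)$ for $i\geq1$. At $\theta_i=x_i/\varepsilon$, the new system is $\varepsilon^{-1}(\mathcal A(x),\mathcal B(x))$. Hence there are feasible data arbitrarily near the given data. $\square$

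**Remark 1.** In the reduction of [1], $B(\theta)$ is constant, so $\mathcal B(x)=0$ when $x_0=0$. Since $\mathcal A(x)$ and $-\mathcal A(x)$ cannot both be stable, Lemma 1 shows that none of its infeasible instances is well posed, for either problem.

## 3. Complexity analysis

This section gives two reductions that produce only well-posed data. The first accounts for the term $m$ in the exponent, and the second for the term $\log n$.

### 3.1. Many inputs

The subset sum problem asks whether some of the given positive integers $w_1,\dots,w_N$ add up to a given positive integer $T_0$.

**Theorem 1.** *Given a subset sum instance and an integer $\kappa$ with $2\le\kappa\le N$, one can construct data with*

$$m=p=2\kappa,\qquad n\le2\kappa\,2^{\lceil N/\kappa\rceil},$$

*and $(A_0,B_0)$ controllable, in time polynomial in the input length and $2^{N/\kappa}$. The RSCR and RSSZR problems are both robustly feasible if the instance is solvable, and both robustly infeasible otherwise. In particular, taking $\kappa=N$, both problems are NP-hard on well-posed data.*

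The reduction modifies polynomial multiplication, the classical example of a nonsingular bilinear map [16]. A loss of rank will correspond to a factorization into two polynomials of odd degree. The factorization selects a subset, and each factor must have a real root. We arrange that these roots can be real only if the subset has the required sum.

**Proof of Theorem 1.** We begin with a standard grouping step (compare [18]). Put $W=1+T_0+\sum_iw_i$. Split the items into $\kappa$ nonempty groups, numbered $g=0,\dots,\kappa-1$, each of size at most $\lceil N/\kappa\rceil$. For each distinct subset sum $\sigma$ of group $g$, including $0$, list the number $\sigma+\kappa W(\kappa+1)^g$. Call the resulting distinct positive integers $a_1,\dots,a_\nu$, and put $T=T_0+\kappa W\sum_g(\kappa+1)^g$.

Dividing by $\kappa W$ with remainder and comparing digits in base $\kappa+1$ shows that $\kappa$ of these integers can sum to $T$ only if one comes from each group. The instance is therefore solvable if and only if

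$$\sum_{i\in S}a_i=T\quad\text{for some }S\subseteq\{1,\dots,\nu\}\text{ with }|S|=\kappa. \tag{2}$$

*A bilinear map.* Set $k=2\kappa+1$, $n=2(\nu-\kappa)+2$ and $m=p=2\kappa$. Let

$$\pi_S(z)=\prod_{i\in S}\big((z-a_i)^2+1\big),\qquad \pi=\pi_{\{1,\dots,\nu\}}.$$

For polynomials $y,v$ with $\deg y\le k$ and $\deg v\le n-1$, write

$$yv=(q_2z^2+q_1z+q_0)\pi+r,\qquad\deg r<2\nu.$$

Define

$$\ell_1(y)=-y_{k-1}-2Ty_k,\qquad \ell_2(v)=v_{n-2}+2\Big(\sum_ia_i-T\Big)v_{n-1},$$

$$\Phi(y,v)=\Big(r,\ q_1,\ q_0-\ell_1(y)\ell_2(v)+\tfrac12y_kv_{n-1}\Big).$$

The map $\Phi$ is bilinear, has rational coefficients, and has $2\nu+2=n+m$ components.

By a *zero* we mean a pair of nonzero polynomials with $\Phi(y,v)=0$. Every complex zero satisfies

$$yv=(q_2z^2+q_0)\pi,\qquad\deg y\ge2\nu-(n-1)=k-2\ge3. \tag{3}$$

If $q_2\ne0$, then $\deg y=k$ and $\deg v=n-1$, and we scale both to be monic. Then $q_2=1$, and the roots of $yv$ sum to $2\sum_ia_i$. Hence $\ell_1(y)=\ell_2(v)$, and the last equation reads

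$$q_0=\ell_1(y)^2-\tfrac12. \tag{4}$$

*Claim 1. A real zero exists only if (2) holds. It has $\deg y=k$, and $\ell_1(y)=\pm\frac12$ when $y$ is monic.*

Suppose first that $q_2=0$, so that $q_0\neq0$. Then $y$ and $v$ have no real roots, and their degrees are even. By (3) these degrees are $k-1$ and $n-2$, and $q_0=y_{k-1}v_{n-2}$. The last component of $\Phi$ then equals $2q_0$, a contradiction.

Thus $q_2\ne0$, and the monic polynomials $y,v$ have odd degree. Each has a real root. Consequently $q_0=-s^2$ and $y=(z-s)\pi_S$ for some real $s$ and some $S$ with $|S|=\kappa$. With $X=2(\sum_{i\in S}a_i-T)$, equation (4) becomes

$$s^2+(X+s)^2=\tfrac12.$$

The left side is at least $X^2/2$, and $X$ is an even integer. So $X=0$ and $\ell_1(y)=s=\pm\frac12$, which proves the claim.

To exclude nonreal uncontrollable modes, put

$$G=2T+2\sum_i(a_i+1),\qquad H=(G+2)^k,\qquad K=(8H)^8+1.$$

*Claim 2. Let $(y,v)$ be a complex zero with $y$ monic, of any degree. Then all $|y_i|\le H$. If $\operatorname{Im}y_1=K\operatorname{Im}y_0$, then $y_0$ is real.*

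By (3), $y=gh$, where $g$ is a monic divisor of $\pi$ and $h$ is one of $1$, $z-s$ and $z^2-s^2$. The roots of $g$ are Gaussian integers of modulus at most $G$. If $h=1$, put $s=0$. Otherwise $q_2\neq0$, and (4) gives

$$s^2+(X+\chi s)^2=\tfrac12.$$

Here $\chi\in\{0,1\}$, and $X$ is the sum of the roots of $g$ minus $2T$. Thus $X$ is a Gaussian integer with $|X|\le G$.

It follows that $2s$ is a root of $w^2+4X^2-2$ or of $w^2+2Xw+2X^2-1$. So $2s$ is an algebraic integer, and all conjugates of $s$ have modulus at most $G+1$. All conjugates of the coefficients of $y$ therefore have modulus at most $H$.

The number $4(y_0-\bar y_0)$ is an algebraic integer in $\mathbb Q(\mathbf j,s,\bar s)$, a field of degree at most 8. Its conjugates have modulus at most $8H$. If it is nonzero, its norm is a nonzero integer, so $8|\operatorname{Im}y_0|\ge(8H)^{-7}$. Then $K|\operatorname{Im}y_0|>H\ge|y_1|$. This proves the claim.

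*The system.* Identify $v$ with its row of coefficients and write $\Phi(y,v)=vP(y)$, where the $n\times(n+m)$ matrix $P(y)$ is linear in $y$. By the degree bound in (3), $P(1+Kz)$ has full row rank. Compute an invertible rational matrix $Q$ with $P(1+Kz)Q=[-I,0]$. Put

$$y^{x,\lambda}=x_0z^k+\sum_{i=1}^{k-1}x_iz^i+(\lambda-Kx_0)(1+Kz),$$

and define the data by $[\mathcal A(x),\mathcal B(x)]=P(y^{x,0})Q$. The construction takes the stated time, and

$$v[\mathcal A(x)-\lambda I,\ \mathcal B(x)]=\Phi(y^{x,\lambda},v)\,Q. \tag{5}$$

Suppose that a real $x\ne0$ gives an uncontrollable mode $\lambda\in\mathbb C$. Then $y^{x,\lambda}\neq0$ belongs to a complex zero. Its degree is at least 3, so its leading coefficient is real. Its coefficients of $1$ and $z$ have imaginary parts $\operatorname{Im}\lambda$ and $K\operatorname{Im}\lambda$. By Claim 2, $\lambda$ is real. We can then take $v$ real, so Claim 1 applies.

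For $x=e_0$, the polynomial $y^{x,\lambda}$ is monic with $\ell_1=-2T\ne\pm\frac12$. Hence $(A_0,B_0)$ is controllable.

*Unsolvable instances.* If (2) fails, the preceding argument shows that every $x\ne0$ gives a controllable pair. By Lemma 1, both problems are robustly infeasible.

*Solvable instances.* If $S$ satisfies (2), then

$$y=(z-\tfrac12)\pi_S,\qquad v=(z+\tfrac12)\pi_{S^c}$$

is a zero. The map $(\theta,\lambda)\mapsto y^{(1,\theta),\lambda}$ is an affine bijection onto the real monic polynomials of degree $k$. Our $y$ corresponds to $\lambda=K+y_0>0$.

With $x_0=v_{n-1}=1$, the vanishing of (5) is a system of $n+m$ real equations in the $n+m$ unknowns $(\theta,\lambda,v_0,\dots,v_{n-2})$. We show that its Jacobian at this zero is nonsingular. A kernel vector gives polynomials $\dot y,\dot v$ with $\deg\dot y<k$, $\deg\dot v<n-1$ and

$$\dot yv+y\dot v=\dot q_0\pi,\qquad \dot q_0=\tfrac12\ell_1(\dot y)+\tfrac12\ell_2(\dot v).$$

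Since $y$ and $v$ are coprime, the first equation forces $\dot y=-\alpha\pi_S$ and $\dot v=\beta\pi_{S^c}$ for scalars $\alpha,\beta$. It then reads

$$-\alpha(z+\tfrac12)+\beta(z-\tfrac12)=\dot q_0,$$

so $\beta=\alpha$ and $\dot q_0=-\alpha$. The second equation gives $\dot q_0=\alpha$. Hence $\alpha=\beta=0$.

By the implicit function theorem, all nearby data have a real $\theta$ with a positive uncontrollable mode. Both problems are robustly feasible. $\square$

### 3.2. A single input

**Theorem 2.** *There is a constant $c_1$ with the following property. Given a 3-CNF formula with $p^2$ variables and distinct clauses, one can construct in time $2^{O(p)}$ single-input data with $p$ parameters, $2^p\le n\le2^{O(p)}$ states, rational entries in $[-1,1]$, and $(A_0,B_0)$ controllable. After any change of the entries by at most $n^{-c_1}$ each, both problems are feasible if the formula is satisfiable, and both are infeasible otherwise.*

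The difficulty is that an unsatisfiable formula must give a controllable pair at every point of the sphere $\|x\|=1$. Theorem 3 will show that this requires $n$ to be exponential in $p$. We therefore store $p$ Boolean variables in each parameter, using a polynomial of high degree (Lemma 2). We then evaluate this polynomial along a chain of integrators whose coordinates rotate with $x$. The rotations are orthogonal, so the chain stays well conditioned (Lemma 3).

Let $T_r$ be the Chebyshev polynomial defined by $T_r(\cos\phi)=\cos r\phi$.

**Lemma 2.** *From the formula one can compute, in time $2^{O(p)}$, a function*

$$f(x)=\omega_0+\sum_{j=1}^R\sum_{r=1}^D\omega_{jr}T_r(a_j^\top x)$$

*with rational coefficients and rational unit vectors $a_j\in\mathbb R^{p+1}$, where $R$, $D$ and the moduli of the coefficients are at most $2^{O(p)}$. On the unit sphere it satisfies:*

1. *$f(x)\ge\frac12$ whenever $x_1\le0$;*
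2. *if the formula is unsatisfiable, then $f\ge\frac12$ everywhere;*
3. *if it is satisfiable, then $f(x^*)\le-\frac12$ at some $x^*$ with $x_0^*,x_1^*>0$.*

**Proof.** Put $M=2^p$ and $[M]=\{1,\dots,M\}$. Split the variables into $p$ groups of size $p$, and identify assignments with vectors $t\in[M]^p$. For a clause $C$ with variables in groups $i,j,l$, not necessarily distinct, let

$$\ell_C(t)=t_i+Mt_j+M^2t_l.$$

On $[M]^p$ this value determines $(t_i,t_j,t_l)$. Let $S_C$ be the set of its values on assignments satisfying $C$. For $t\in\mathbb R^p$, put

$$\psi(t)=3M^2\sum_{i=1}^p\operatorname{dist}(t_i,[M])+\sum_C\operatorname{dist}(\ell_C(t),S_C).$$

Then $\psi$ vanishes at satisfying assignments, and $\psi(t)\ge1$ if $t_1\le0$.

If the formula is unsatisfiable, then $\psi\ge1$ everywhere. Indeed, round each $t_i$ to a nearest point of $[M]$, and let $\epsilon$ be the largest change. The rounded point violates a clause, whose term in $\psi(t)$ is at least $1-3M^2\epsilon$. The first sum contributes at least $3M^2\epsilon$.

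Substitute $t_i=2pMx_i$ and set $F=2\psi-1$. Every $t\in[M]^p$ has $\sum_{i\ge1}x_i^2\le\frac14$, so it comes from a unit vector with $x_0,x_1>0$. Thus $F$ has the three properties with $1$ in place of $\frac12$. It remains to approximate $F$ within $\frac12$.

We can write $F(x)=-1+\sum_{j=1}^Rg_j(a_j^\top x)$ with real unit vectors $a_j$ and $R=O(p^6)$. There is an integer $\Lambda=2^{O(p)}$ such that each $g_j$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[-1,1]$. We make three approximations, each with total error at most $\frac16$.

First, using stereographic projection, replace each $a_j$ by a rational unit vector within distance $1/(6R\Lambda)$.

Second, expand $g_j(\cos\phi)=\sum_{r\ge0}\omega_{jr}\cos r\phi$. Parseval's identity for the derivative gives $\sum_rr^2\omega_{jr}^2\le2\Lambda^2$. By the Cauchy–Schwarz inequality,

$$\sum_{r>D}|\omega_{jr}|\le\Lambda\sqrt{2/D}.$$

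Truncate the series at $D=72R^2\Lambda^2$.

Third, replace the remaining coefficients by rationals within $1/(6R(D+1))$. They are integrals of functions with Lipschitz constant $2^{O(p)}$, so Riemann sums achieve this in time $2^{O(p)}$. Collect the constant terms in $\omega_0$. $\square$

**Lemma 3.** *Let $n\ge4$ be even, let $c\in\mathbb R^{n-2}$, and let $\Gamma\ge1+\sum_i|c_i|$. Let $(\hat A,\hat b)$ be the system*

$$\dot y_i=y_{i-1}\ \ (1\le i\le n-2),\qquad\dot y_{n-1}=y_{n-2}+y_n,\qquad\dot y_n=y_{n-1}+\sum_{i=1}^{n-2}c_iy_i, \tag{6}$$

*with input $y_0=u$. For $s=\pm1$, put $h(s)=1+\sum_ic_is^{i+1}$.*

*(a) If $z\in\mathbb C$ and $s\operatorname{Re}z\ge0$, then*

$$\sigma_{\min}[\hat b,\hat A-zI]\ge\frac{\min\{1,|h(s)|\}}{10\,n^{3/2}\,\Gamma^2}.$$

*(b) The determinant of the controllability matrix is $h(1)h(-1)$ times a nonzero constant depending only on $n$.*

*(c) The matrix $\hat A+\hat be_n^\top$ has the eigenvalue $s$ if and only if $h(s)=0$.*

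**Proof.** For a complex row vector $v$, the entries of $v[\hat b,\hat A-zI]$ are

$$r_0=v_1,\qquad r_i=v_{i+1}-zv_i+c_iv_n\ \ (1\le i\le n-2),$$

$$r_{n-1}=v_n-zv_{n-1},\qquad r_n=v_{n-1}-zv_n.$$

At $z=s$, telescoping gives

$$\sum_{i=0}^{n-2}s^ir_i-r_n=s\,h(s)\,v_n. \tag{7}$$

(a) Normalize $\max_i|v_i|=1$, and put $\epsilon=\max_i|r_i|$. Since $\|v\|\le\sqrt n$, it suffices to prove $\epsilon\ge\min\{1,|h(s)|\}/(10n\Gamma^2)$. We may assume $\epsilon\le1/(2n)$.

Solve the recurrence forward from $v_1$ if $|z|\le1$, and backward from $v_n$ if $|z|>1$. In both cases $|v_i|\le n\epsilon+\Gamma|v_n|$ for all $i$. Hence $|v_n|\ge1/(2\Gamma)$.

Next, $(1-z^2)v_n=r_{n-1}+zr_n$ and $|z+s|\ge\max\{1,|z|\}$. Therefore $|z-s|\le4\Gamma\epsilon$. After $z$ is replaced by $s$, every $r_i$ has modulus at most $5\Gamma\epsilon$. Now (7) gives $|h(s)|\le10n\Gamma^2\epsilon$.

(b) At $z=s$, the equations $r_1=\dots=r_n=0$ have a one-dimensional solution space. It is spanned by a vector $v^{(s)}$ with $v^{(s)}_n=1$ and $v^{(s)}_{n-1}=s$. By (7), $v^{(s)}\hat b=sh(s)$.

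Replace the last two state coordinates by $v^{(1)}y$ and $v^{(-1)}y$. This change has determinant 2. The new state matrix is the direct sum of a shift of order $n-2$ and $\operatorname{diag}(1,-1)$, and the new input vector is $(e_1,h(1),-h(-1))$.

With the input vector $(e_1,1,1)$ this system would be controllable, since its blocks are controllable and have disjoint spectra. The actual input vector multiplies the last two rows of that controllability matrix by $h(1)$ and $-h(-1)$.

(c) At $z=s$ we have $v(\hat A+\hat be_n^\top-sI)=(r_1,\dots,r_{n-1},r_n+r_0)$ and $r_n=-sr_{n-1}$. This vector vanishes exactly when all $r_i$ vanish. By the proof of (b), a nonzero such $v$ exists if and only if $h(s)=0$. $\square$

**Proof of Theorem 2.** Let $k=2^p$. Start from $J=[x_0]$ and apply the classical doubling step

$$J\mapsto\begin{bmatrix}J&-x_iI\\x_iI&J^\top\end{bmatrix},\qquad i=1,\dots,p.$$

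This gives a $k\times k$ matrix $J(x)$, linear in $x$, with $J(x)^\top J(x)=\|x\|^2I$.

Take $f$ from Lemma 2, and put $G_j(x)=J(a_j)^\top J(x)$. For unit $x$ this matrix is orthogonal, and polarization gives $G_j+G_j^{-1}=2(a_j^\top x)I$. Hence $G_j^r+G_j^{-r}=2T_r(a_j^\top x)I$, and

$$\tfrac1k\mathbf 1^\top G_j(x)^r\mathbf 1=T_r(a_j^\top x). \tag{8}$$

This way of generating Chebyshev polynomials is familiar from quantum walks [20].

Form a list $U_1(x),\dots,U_\tau(x)$ of length $\tau=2+2RD$ as follows. It begins with $J,J^\top$. For each $j$ in turn, it continues with $D$ copies of $G_j$ and then $D$ copies of $G_j^\top$. The product $W_t=U_t\cdots U_1$ is homogeneous of degree $t$ in $x$. On the unit sphere,

$$W_2=W_\tau=I,\qquad W_{2+2D(j-1)+r}=G_j^r\quad(1\le r\le D).$$

Put $\alpha_2=\omega_0-1$ and $\alpha_{2+2D(j-1)+r}=\omega_{jr}$, and let all other $\alpha_t$ be zero. By (8),

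$$f(x)=1+\sum_{t=2}^{\tau-1}\frac{\alpha_t}k\mathbf 1^\top W_t(x)\mathbf 1\qquad(\|x\|=1). \tag{9}$$

*The system.* Use the states $\xi_1,\dots,\xi_{\tau-1},\eta\in\mathbb R^k$, so that $n=k\tau$. Define $(\mathcal A(x),\mathcal B(x))$ by

$$\begin{aligned}
\dot\xi_1&=U_1\,(u,\eta_1,\dots,\eta_{k-1})^\top,\\
\dot\xi_t&=U_t\,\xi_{t-1}\qquad(2\le t\le\tau-2),\\
\dot\xi_{\tau-1}&=U_{\tau-1}\,\xi_{\tau-2}+U_\tau^\top e_k\,\eta_k,\\
\dot\eta&=U_\tau\,\xi_{\tau-1}+e_k\sum_{t=2}^{\tau-1}\frac{\alpha_t}k\mathbf 1^\top U_t\,\xi_{t-1}.
\end{aligned} \tag{10}$$

Every coefficient is a rational linear form in $x$.

For unit $x$, make the orthogonal change of coordinates

$$y_{(l-1)\tau+t}=e_l^\top W_t^\top\xi_t,\qquad y_{l\tau}=\eta_l\qquad(1\le l\le k,\ 1\le t<\tau).$$

Since $W_t^\top U_t=W_{t-1}^\top$, with $W_0=W_\tau=I$, it turns (10) into (6). The coefficients are

$$c_{(l-1)\tau+t-1}=\frac{\alpha_t}k\mathbf 1^\top W_te_l\qquad(1\le l\le k,\ 2\le t\le\tau-1),$$

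and all other $c_i$ vanish.

As $\sum_l|\mathbf 1^\top W_te_l|\le k$, we may take $\Gamma=1+\sum_t|\alpha_t|\le2^{O(p)}$. Since $\tau$ is even, (9) and homogeneity give

$$h(s)=f(sx),\qquad s=\pm1. \tag{11}$$

The coordinate change is orthogonal and continuous on the connected sphere, so its determinant is constant. By Lemma 3(b), the controllability determinant of (10) on the sphere is a fixed nonzero multiple of $f(x)f(-x)$.

Put $\sigma=1/(20n^{3/2}\Gamma^2)$, and change each entry of the data by at most

$$\delta=\frac{\sigma}{2(p+1)(n+1)}.$$

For every unit $x$, this changes $[\mathcal A(x),\mathcal B(x)]$ by less than $\sigma$ in norm.

*Unsatisfiable formulas.* Here $f\ge\frac12$ on the sphere. By (11) and Lemma 3(a),

$$\sigma_{\min}[\mathcal A(x)-zI,\ \mathcal B(x)]\ge\sigma \tag{12}$$

for all unit $x$ and all $z\in\mathbb C$. Every perturbed pair with $x\neq0$ is therefore controllable, and both problems are infeasible.

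*Satisfiable formulas.* Consider the shorter great-circle arc from $e_0$ to $x^*$. Along it $x_0>0$ and $x_1\ge0$, so $f(-x)\ge\frac12$. Thus (12) holds on the arc whenever $\operatorname{Re}z\le0$.

At the endpoints, $f(e_0)\ge\frac12$ and $f(x^*)\le-\frac12$. So (12) holds there for all $z$, and the two controllability determinants have opposite signs. In particular, $(A_0,B_0)$ is controllable. The signs persist as the perturbation is scaled from zero to its full size, because both endpoint pairs stay controllable.

Hence the perturbed pair is uncontrollable at some point of the arc. By (12), its uncontrollable mode has positive real part. Dividing by $x_0>0$ shows that both problems are feasible.

Finally, all entries of the data have modulus at most $\Gamma+1$, as one sees by taking $x=e_i$ and using the form (6). Divide the data by $\Gamma+1$. Since $n\ge2^p$, the remaining margin $\delta/(\Gamma+1)$ is at least $n^{-c_1}$ for an absolute constant $c_1$. $\square$

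### 3.3. Lower bounds on the running time

ETH asserts that, for some $c_0>0$, no deterministic algorithm solves 3-SAT with $N$ variables in time $O(2^{c_0N})$. By the sparsification lemma [17] and the usual reduction, it implies the same statement, with another constant, for subset sum with $N$ numbers of $O(N)$ bits.

**Corollary 1.** *Assume ETH. There is $c>0$ such that, for every constant $C$, no deterministic algorithm decides feasibility of the RSCR, or of the RSSZR, on all well-posed data in time*

$$O\big((2n)^{cm+C\log n}L^C\big)\qquad\text{or}\qquad O\big((2n)^{Cm+c\log n}L^C\big).$$

*The second bound is impossible even on the single-input data of Theorem 2.*

**Proof.** Apply Theorem 1 with $\kappa=\lceil N^{2/3}\rceil$. Then $\log(2n)\le(1+o(1))N^{1/3}$ and $m=(2+o(1))N^{2/3}$, and the construction takes time $2^{o(N)}$. The first running time would solve subset sum in time $2^{(2c+o(1))N}$.

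For the second, pad a formula with $N$ variables to $p^2=(1+o(1))N$ variables and apply Theorem 2. We have $\log(2n)\le c_2p$ for an absolute constant $c_2$. The second running time would solve 3-SAT in time $2^{(cc_2^2+o(1))N}$. Both conclusions contradict ETH for small $c$. $\square$

These lower bounds also apply to approximating either radius within any finite factor, in any norm, since such an approximation decides feasibility. The single-input construction also gives a matching lower bound for the algorithm of [14].

**Corollary 2.** *Assume ETH. There is $c>0$ such that, for every $C$, no deterministic algorithm decides in time $O(n^{c\log n}L^C)$ whether the real span of given rational $n\times n$ matrices contains a nonzero singular matrix.*

**Proof.** Let $X(x)$ be the state matrix of (10) under the feedback $u=\eta_k$. The matrix

$$\begin{bmatrix}I\otimes J(x)&X(x)\otimes I\\X(x)\otimes I&I\otimes J(x)^\top\end{bmatrix}$$

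is linear in $x$, is nonzero for $x\ne0$, and has order $2^{O(p)}$. For unit $x$, the Schur complement of its first block is $(I-X(x)^2)\otimes J(x)^\top$.

Since $\eta_k=y_n$, Lemma 3(c) and (11) show that the matrix is singular exactly when $f(x)f(-x)=0$. By Lemma 2 and continuity, such an $x$ exists if and only if the formula is satisfiable. Conclude as in Corollary 1. $\square$

## 4. A threshold based decision method

This section shows that Corollary 1 is tight. Let $d(n,m)$ be the largest dimension of a real linear space of pairs $(A,B)$, with $n$ states and $m$ inputs, whose nonzero members are all controllable.

**Theorem 3.** *Fix $n,m,p\ge1$. The RSCR problem is feasible for Lebesgue almost all data if and only if $p\ge d(n,m)$. The RSSZR problem is feasible for almost all data if and only if $p\ge d(n,m)+1$. Robustly infeasible data exist exactly below these thresholds. Moreover,*

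$$d(n,1)=\rho(\lceil n/2\rceil), \tag{13}$$

$$\max\{m,\rho(\lceil n/2\rceil)\}\le d(n,m)\le2m+2\log(n+m)+1. \tag{14}$$

We use three classical facts. Let $\mathcal H$ be the tautological line bundle over $\mathbb{RP}^r$, and let $\zeta=[\mathcal H]-1$. Let $\varphi(r)$ count the integers in $[1,r]$ congruent to $0,1,2$ or $4$ modulo 8. Directly from this definition, $\varphi(r)\ge(r-1)/2$, and $2^{\varphi(d-1)}$ divides $k$ if and only if $d\le\rho(k)$.

- **Hurwitz and Radon** (see [16]). There is a real $k\times k$ matrix $J(x)$, linear in $x\in\mathbb R^{\rho(k)}$, with $J(x)^\top J(x)=\|x\|^2I$.
- **Adams [11].** The group $\widetilde{KO}(\mathbb{RP}^r)$ is cyclic of order $2^{\varphi(r)}$ with generator $\zeta$, and $\zeta^2=-2\zeta$.
- **Atiyah [15].** The operations $\gamma_t=\sum_i\gamma^it^i$ on $KO$ turn sums into products and satisfy $\gamma_t(\zeta)=1+\zeta t$. If $E$ is a bundle of rank $m$, then $\gamma^i([E]-m)=0$ for $i>m$.

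The upper bound in (14) is the usual application of Atiyah's criterion to a nonsingular bilinear map. The exact value (13) uses the degrees of the columns of the controllability matrix.

**Proof of Theorem 3.** *Thresholds.* By the Tarski–Seidenberg theorem, the infeasible data form a semialgebraic set. It has measure zero if and only if its interior is empty, that is, if no robustly infeasible data exist. For the RSCR, Lemma 1 shows that such data exist exactly when $p+1\le d(n,m)$.

Suppose the RSSZR is robustly infeasible, and let $x\ne0$ have $x_0=0$. The pairs at $x$ and $-x$ are both stabilizable. Their uncontrollable modes are negatives of each other, so there are none. Hence $p\le d(n,m)$.

Conversely, suppose $p\le d(n,m)$. Choose $(A_i,B_i)$, $1\le i\le p$, so that all their nontrivial combinations are controllable, and take $(A_0,B_0)=(-I,0)$. The pair at $x$ is controllable if $(x_1,\dots,x_p)\ne0$. Otherwise it is stable for $x_0>0$. Lemma 1 gives robust infeasibility.

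*Upper bound in (13).* Put $k=\lceil n/2\rceil$. Let $(\mathcal A(x),b(x))$ be linear in $x\in\mathbb R^d$ and controllable for $x\ne0$. The $i$th column $\mathcal A(x)^{i-1}b(x)$ of its controllability matrix is homogeneous of degree $i$. Thus $k$ columns are odd functions of $x$, and $n-k$ are even.

Over $\mathbb{RP}^{d-1}$, an odd column defines a bundle map from $\mathcal H$ to the trivial bundle $\underline{\mathbb R}^n$. An even column defines one from $\underline{\mathbb R}$. The columns are everywhere independent, so

$$k\mathcal H\oplus\underline{\mathbb R}^{n-k}\cong\underline{\mathbb R}^n.$$

Hence $k\zeta=0$. By Adams' theorem $2^{\varphi(d-1)}$ divides $k$, so $d\le\rho(k)$.

*Lower bound in (13).* With the Hurwitz–Radon matrix $J(x)$, consider the system

$$\dot\xi=J(x)\,(u,\eta_1,\dots,\eta_{k-1})^\top,\qquad\dot\eta_i=e_i^\top J(x)^\top\xi\quad(1\le i\le n-k), \tag{15}$$

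where $\xi\in\mathbb R^k$ and $\eta\in\mathbb R^{n-k}$. It is well defined because $n-k\in\{k-1,k\}$.

For unit $x$, put $y_{2i-1}=e_i^\top J(x)^\top\xi$ and $y_{2i}=\eta_i$. The system becomes $\dot y_1=u$ and $\dot y_i=y_{i-1}$ for $i\ge2$, which is controllable. This proves (13).

*Lower bound in (14).* Adding zero input columns gives $d(n,m)\ge d(n,1)$. Next, multiply polynomials of degree less than $n$ by $-\lambda+\sum_{i=1}^mx_iz^i$. On coefficient rows, this map has a matrix of the form $[\mathcal A(x)-\lambda I,\mathcal B(x)]$. It is injective for all $x\neq0$ and $\lambda\in\mathbb C$. Hence $d(n,m)\ge m$.

*Upper bound in (14).* Take a space of dimension $d=d(n,m)$, parameterized by $x\in\mathbb R^d$. The matrix $[\mathcal A(x)-\lambda I,\mathcal B(x)]$ is linear in $(x,\lambda)\in\mathbb R^{d+1}$ and has rank $n$ away from the origin. It defines a surjection $(n+m)\mathcal H\to\underline{\mathbb R}^n$ over $\mathbb{RP}^d$.

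Its kernel $E$ has rank $m$, and $[E]-m=(n+m)\zeta$. Therefore

$$0=\gamma^{m+1}\big((n+m)\zeta\big)=\binom{n+m}{m+1}(-2)^m\zeta.$$

By Kummer's theorem, the largest power of 2 dividing this binomial coefficient is at most $n+m$. Thus $(d-1)/2\le\varphi(d)\le m+\log(n+m)$. $\square$

The threshold leads to the following procedure.

**Algorithm 1** (feasibility of the RSCR or RSSZR on well-posed data).

1. If $p>2m+2\log(n+m)+1$, return "feasible".
2. Expand the real polynomial $F(x,\mu,\lambda)=\det(ZZ^*)$, where $Z=[\mathcal A(x)-(\mu+\mathbf j\lambda)I,\ \mathcal B(x)]$.
3. Decide whether $F=0$ has a real solution with $\|x\|^2=1$. For the RSSZR, also require $x_0\ge0$ and $\mu\ge0$. Return "feasible" if it does, and "infeasible" otherwise.

**Theorem 4.** *Algorithm 1 runs in time $(2n)^{O(m+\log n)}L^{O(1)}$. On arbitrary rational data, it returns "infeasible" if and only if the problem is robustly infeasible. In particular, it decides feasibility on all well-posed data.*

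**Proof.** If the algorithm stops in Step 1, Theorem 3 excludes robust infeasibility. Otherwise Step 3 tests the condition of Lemma 1.

The polynomial $F$ has degree at most $2n$ in $p+3$ variables. Interpolation on $\{0,\dots,2n\}^{p+3}$ expands it in time $(2n)^{O(p)}L^{O(1)}$. Renegar's algorithm [19] decides a system of $s$ polynomial equations and inequalities of degree at most $D\ge2$ in $r$ real variables in time $(sD)^{O(r)}$ times a polynomial in the coefficient length. So Step 3 also takes time $(2n)^{O(p)}L^{O(1)}$. After Step 1 we have $p=O(m+\log n)$. $\square$

**Corollary 3.** *For $m=O(\log n)$, neither feasibility problem is NP-hard on well-posed data, unless every problem in NP is solvable in time $2^{O(\log^2N)}$ on inputs of length $N$.*

**Proof.** Compose a polynomial-time reduction that produces such data with Algorithm 1. $\square$

**Remark 2 (Limitations).** Definition 1 treats every entry of every $A_i,B_i$ as inexact. A structure that is known exactly, such as a sparsity pattern, can be infeasible without being well posed. Algorithm 1 then reports only that feasible data lie arbitrarily close. The algorithm also does not compute the value of a finite radius.

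## 5. Examples

**Example 1.** For $n=3$, construction (15) gives

$$A(\theta)=\begin{bmatrix}0&0&-\theta\\0&0&1\\1&\theta&0\end{bmatrix},\qquad B(\theta)=\begin{bmatrix}1\\\theta\\0\end{bmatrix}.$$

The homogeneous controllability determinant is $-(x_0^2+x_1^2)^3$. The RSCR is therefore infinite for these data and for all nearby data. Since $d(3,1)=2$, no single-input system with three states and two parameters has this property.

**Example 2.** The single-input thresholds of Theorem 3 are not monotone in $n$.

| $n$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 15, 16 | 17, 18 | 31, 32 | 1023, 1024 |
|---|---|---|---|---|---|---|---|---|
| RSCR | 1 | 2 | 1 | 4 | 8 | 1 | 9 | 18 |
| RSSZR | 2 | 3 | 2 | 5 | 9 | 2 | 10 | 19 |

Exact infeasibility allows far more parameters. Take $B=e_1$, and let $A$ be upper Hessenberg with ones on the subdiagonal and free entries on and above the diagonal. This system is controllable for all values of its $n(n+1)/2$ parameters. For $n=1024$ it has 524,800 parameters, whereas a robustly infeasible single-input RSCR problem of that order has at most 17.

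## 6. Conclusions

On well-posed data, feasibility of the RSCR and the RSSZR is NP-hard with many inputs and decidable in quasi-polynomial time with logarithmically many. Under ETH, both terms in the exponent of the running time $(2n)^{O(m+\log n)}L^{O(1)}$ are necessary for deterministic algorithms. For one input, the number of parameters that makes feasibility generic is given exactly by a Radon–Hurwitz number. For $m\ge2$ we have only the bounds (14), and the exact value of $d(n,m)$ remains open.
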